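# The smallest oblique projection that is exact for frequency-weighted $\mathcal H_2$-optimal model order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection algorithms for frequency-weighted $\mathcal H_2$-optimal model order reduction satisfy the first-order optimality conditions only approximately. This paper asks how many columns the reduction matrices need in order to satisfy them exactly. We consider all *linear* projections, a class that includes rational Krylov and Sylvester-equation methods, and allow arbitrary dependence on the weights and on the current reduced model. The weights are stable, rational, square and nonsingular, and the reduced model is a generic one of order $r$. We prove that no linear projection of order $r$ is exact for all systems, unless the weights are equivalent to constant ones. For $m$ inputs, $p$ outputs, and input and output weights in general position of orders $n_i\ge n_o$, the smallest exact intermediate projection has order $r+\lceil (pn_i+n_o)/(p+1)\rceil$. One more dimension may be needed in a parity case caused by complex conjugate poles. For the frequency-limited and time-limited norms, no finite order is exact.

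## 1. Introduction

Model order reduction (MOR) replaces a large dynamic system by a reduced-order model (ROM) that is cheaper to use. In the standard $\mathcal H_2$ problem, the optimal ROM is an oblique projection of the original system, with reduction matrices that solve Sylvester equations (Wilson, 1970). The iterative rational Krylov algorithm rests on this fact, and its fixed points satisfy the first-order optimality conditions exactly (Gugercin et al., 2008).

Frequency weights change the picture. Optimality conditions were derived by Halevi (1990) for one weight, and the double-sided conditions can be found in Petersson (2013). Leblond et al. (2002) showed that weights can create spurious stationary points even when no reduction is required. The algorithm of Breiten et al. (2015) nearly satisfies the single-sided conditions. The algorithm FWHMOR of Zulfiqar et al. (2021a) does the same in the double-sided case. Both works identify cross-terms between the system and the weights as the cause of the deviation.

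Zulfiqar et al. (2021a) also argue that the deviation is inherent to projection. The same conclusion is drawn for the frequency-limited and time-limited norms in Zulfiqar et al. (2021b). These arguments examine particular reduction matrices and do not exclude others. Some restriction on the projection is in fact necessary. If complex matrices are allowed, every strictly proper scalar model is a projection of every such model of higher degree (Gallivan et al., 2003); see Halevi (2004) for multivariable systems. Those projections are constructed from both models, so they do not give a method for finding the optimum.

A projection may also have an order $q>r$ and be followed by a small optimization. Castagnotto and Lohmann (2017) developed this two-stage approach to accelerate unweighted reduction, where $q=r$ is already exact. With weights, it suggests a question that appears not to have been asked: *what is the smallest $q$ for which every fixed point is exactly stationary?*

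We answer this question for linear projections, defined in Section 2.2, and generic ROMs. Theorem 3.3 excludes $q=r$ for all nontrivial, nonsingular rational weights. Theorems 3.5 and 4.2 determine the smallest $q$ for weights in general position, up to one dimension in a parity case. Theorem 4.3 excludes every finite $q$ for the two limited norms. The lower bounds are the main contribution. They do not assume that the projection interpolates, or even that it is built from rational functions of the state matrix. The matching constructions use standard interpolation theory.

Section 2 sets up the problem, Section 3 proves the lower bounds, and Section 4 attains them and treats other norms. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

This section states the optimality conditions and defines exactness. Table 1 lists the notation.

**Table 1.** Notation

| Symbol | Meaning |
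|---|---|
| $\mathbb C_-$, $\mathbb C_+$ | Open left and right half-planes |
| $F^\sim(s)$ | $F(-s)^T$ |
| $\operatorname{Res}[F]$ | Sum of the residues of $F(x)$ in $\mathbb C_-$ |
| $\{F\}_+$ | Sum of the principal parts of a rational $F$ in $\mathbb C_+$ |
| $\mathscr H$ | Real, stable, strictly proper rational $p\times m$ matrices |
| $\mathscr X_{\mathbb C}$ | Complexification of a real space $\mathscr X$ |

### 2.1. Problem Setting

The ROM retains the feedthrough term, which we therefore omit. Let $H=C(sI-A)^{-1}B\in\mathscr H$, with $A$ Hurwitz. The weights $W_i$ and $W_o$ are real, stable, proper and square, and their determinants are not identically zero. Their realizations $(A_i,B_i,C_i,D_i)$ and $(A_o,B_o,C_o,D_o)$ have orders $n_i$ and $n_o$. The problem is to minimize
$$\|H-G\|_w=\|W_o(H-G)W_i\|_{\mathcal H_2}$$
over $G\in\mathscr H$ of order at most $r$, where $r\ge1$.

Put $\Omega_i=W_iW_i^\sim$ and $\Omega_o=W_o^\sim W_o$. By the residue theorem, the weighted inner product is
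$$\langle N,\Delta\rangle_w=\operatorname{Res}[\operatorname{tr}(\varphi_\Delta N)],\qquad \varphi_\Delta=\{\Omega_i\Delta^\sim\Omega_o\}_+ .\tag{1}$$
We extend it bilinearly to $\mathscr H_{\mathbb C}$. The weights are *trivial* if $\Omega_i\otimes\Omega_o$ is constant, that is, if they define the same norm as two constant matrices.

Throughout, the ROM has distinct poles:
$$G(s)=\tilde C(sI-\tilde A)^{-1}\tilde B=\sum_{j=1}^r\frac{t_jc_jb_j^T}{s-\lambda_j},\qquad \sigma_j=-\lambda_j\in\mathbb C_+ .\tag{2}$$
The gains $t_j$ and the directions $b_j,c_j$ are nonzero, and the data are closed under conjugation. A statement holds for *generic* $G$ if it holds whenever the poles and directions avoid the zeros of one nonzero polynomial and the gains avoid those of another. The second polynomial may depend on the poles and directions.

Near $G$, the models of order $r$ form a manifold parametrized by their poles and rank-one residues. Its tangent space $\mathscr T$ has dimension $r(m+p)$, and $\mathscr T_{\mathbb C}$ is spanned by
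$$\frac{yb_j^T}{s-\lambda_j},\qquad \frac{c_jz^T}{s-\lambda_j},\qquad \frac{c_jb_j^T}{(s-\lambda_j)^2}\qquad(y\in\mathbb C^p,\ z\in\mathbb C^m).\tag{3}$$
The ROM is *stationary* for $H$ if $H-G\perp\mathscr T$ in the inner product (1). See Mlinarić et al. (2023) for this geometric view of the unweighted problem. The space
$$\Lambda=\{\varphi_\Delta:\Delta\in\mathscr T_{\mathbb C}\}$$
also has dimension $r(m+p)$. Neither $\mathscr T$ nor $\Lambda$ depends on the gains.

In state-space form, the weighted error has the realization
$$A_w=\begin{bmatrix}A&0&BC_i&0\\0&\tilde A&\tilde BC_i&0\\0&0&A_i&0\\B_oC&-B_o\tilde C&0&A_o\end{bmatrix},\quad B_w=\begin{bmatrix}BD_i\\\tilde BD_i\\B_i\\0\end{bmatrix},\quad C_w=\begin{bmatrix}D_oC&-D_o\tilde C&0&C_o\end{bmatrix}.$$
Let $P=[P_{ab}]$ and $Q=[Q_{ab}]$ be its gramians. Stationarity means that the three gradients vanish (Petersson, 2013; Zulfiqar et al., 2021a):
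$$(QP)_{22}=0,\quad (QP)_{23}C_i^T+(QB_w)_2D_i^T=0,\quad B_o^T(QP)_{42}+D_o^T(C_wP)_2=0.\tag{4}$$

**Lemma 2.1.** *Let $G$ be stationary for $F_\varepsilon\in\mathscr H$, and let $\|F_\varepsilon-G\|_w\to0$ as $\varepsilon\to0$. For small $\varepsilon$, $G$ is a best approximation of $F_\varepsilon$ of order at most $r$.*

*Proof.* Suppose that $G_\varepsilon$ is strictly better along a sequence $\varepsilon\to0$. Then $\|G_\varepsilon-G\|_w\to0$. Write $G_\varepsilon=M_\varepsilon/d_\varepsilon$, where $d_\varepsilon$ is scalar of degree at most $r$ and the joint coefficient vector has norm one.

Along a subsequence, the coefficients converge and $G_\varepsilon\to G$ almost everywhere on the imaginary axis. The limits satisfy $M=dG$, so $d$ is a nonzero multiple of $\prod_j(s-\lambda_j)$. Thus the poles and residues converge, and $G_\varepsilon-G=\Delta_\varepsilon+O(\|G_\varepsilon-G\|_w^2)$ with $\Delta_\varepsilon\in\mathscr T$. Stationarity gives
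$$\|F_\varepsilon-G_\varepsilon\|_w^2-\|F_\varepsilon-G\|_w^2=(1+o(1))\|G_\varepsilon-G\|_w^2\ge0,$$
a contradiction. ∎

### 2.2. Linear Projections

A *linear projection of order $q$* is a pair of matrix functions $v(x)\in\mathbb C^{m\times q}$ and $u(x)\in\mathbb C^{q\times p}$ that are analytic in $\mathbb C_-$ and real on the negative axis. The columns of $v$ are linearly independent functions, and so are the rows of $u$. The reduction matrices are
$$V=\operatorname{Res}[(xI-A)^{-1}Bv(x)],\qquad W^T=\operatorname{Res}[u(x)C(xI-A)^{-1}].\tag{5}$$
Thus $V$ is linear in $B$, $W$ is linear in $C$, and the coefficients are arbitrary analytic functions of $A$. The functional calculus gives
$$W^TB=\operatorname{Res}[uH],\qquad CV=\operatorname{Res}[Hv],$$
$$K_H(s):=W^T(sI-A)V=\operatorname{Res}[(s-x)uHv].$$

The projected model is $\Pi H=CVK_H^{-1}W^TB$. It is unaffected by constant changes of basis in $v$ and $u$, including complex ones. We say that $\Pi H$ *exists* if $\det K_H$ has degree $q$ and all its zeros lie in $\mathbb C_-$.

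A column $f/(\sigma-x)$ of $v$ produces the rational Krylov vector $(\sigma I-A)^{-1}Bf$. A column $\int_0^\infty e^{xt}f(t)\,dt$, with $f\in L^2$, produces the state reached under a prescribed input signal. FWHMOR uses $V=P_{12}$ and $W=-Q_{12}$. The blocks $P_{12}$ and $P_{13}$ have the form (5) with, respectively,
$$v=\{\Omega_i(x)\tilde B^T(-xI-\tilde A^T)^{-1}\}_+,\qquad v=(C_iP_{33}+D_iB_i^T)(-xI-A_i^T)^{-1}.\tag{6}$$
Dual formulas hold for $Q_{12}$ and $Q_{14}$. Balanced truncation and modal truncation lie outside this class.

**Definition 2.2.** A linear projection is *exact at $G$* if the following two conditions hold.

1. For $H=G$ in the realization (2), $V$ and $W$ have rank $r$. Equivalently, the rows $b_j^Tv(\lambda_j)$ are independent, and so are the columns $u(\lambda_j)c_j$.
2. Whenever $H\in\mathscr H$, $\Pi H$ exists, and $G$ is a best approximation of $\Pi H$ of order at most $r$, the ROM $G$ is stationary for $H$.

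The least order of an exact projection is denoted by $q_{\min}(G)$.

Condition 1 says that the method does not break down on the ROM itself. For $q=r$, condition 2 says that $\Pi H=G$ implies (4). The pair $(v,u)$ may be chosen separately for each $G$ and each pair of weights, without any continuity. It may not depend on $H$.

We use the tangential interpolation theorem (Gallivan et al., 2004) in the following form. Let $\sigma\in\mathbb C_+$, suppose that $\Pi H$ exists, and put $E=H-\Pi H$. If $f/(\sigma-x)$ is in the column span of $v$, then $E(\sigma)f=0$. If $g^T/(\sigma-x)$ is in the row span of $u$, then $g^TE(\sigma)=0$. If both hold, then also $g^TE'(\sigma)f=0$.

## 3. Limitations of Linear Projections

We first derive an error formula, and then apply it separately to $q=r$ and $q>r$.

### 3.1. An Error Formula

Let $F=\sum_{j=1}^q t_jc_jb_j^T/(s-\lambda_j)$ be stable, with nonzero gains. Suppose that the rows $b_j^Tv(\lambda_j)$ and the columns $u(\lambda_j)c_j$ form invertible matrices. Change bases so that the columns $v_j$ and rows $u_j$ satisfy
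$$b_k^Tv_j(\lambda_k)=u_j(\lambda_k)c_k=\delta_{jk}.\tag{7}$$
Then $K_F=\operatorname{diag}(t_j(s-\lambda_j))$. Let $\xi(s)$ have rows $b_j^T/(s-\lambda_j)$, and let $\eta(s)$ have columns $c_j/(s-\lambda_j)$. Define
$$R(s,x)=I_m-(s-x)v(x)\xi(s),\qquad L(s,x)=I_p-(s-x)\eta(s)u(x).\tag{8}$$
These matrices do not depend on the gains, and
$$R(x,x)=I,\quad L(x,x)=I,\quad b_j^TR(s,\lambda_j)=0,\quad L(s,\lambda_j)c_j=0.\tag{9}$$
For $N\in\mathscr H_{\mathbb C}$ and $s\in\mathbb C_+$, take residues in $x$ and put
$$\alpha^N=\operatorname{Res}[uNR],\qquad \beta^N=\operatorname{Res}[LNv],\qquad \mathcal EN=\operatorname{Res}\Big[\frac{LNR}{s-x}\Big].$$
All three are rational functions of $s$.

**Lemma 3.1.** *If $H=F+N$ and $\det K_H\not\equiv0$, then*
$$H-\Pi H=\mathcal EN-\beta^NK_H^{-1}\alpha^N.\tag{10}$$
*For $N=\varepsilon c_0b_0^T/(s-x_0)$, we have $\det K_H=(1+g)\det K_F$ and*
$$H-\Pi H=\varepsilon\,\frac{L(s,x_0)c_0b_0^TR(s,x_0)}{(s-x_0)(1+g(s))},\qquad g(s)=\sum_{j=1}^q\frac{\varepsilon\kappa_j}{t_j}\,\frac{s-x_0}{s-\lambda_j},\tag{11}$$
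*where $\kappa_j=(b_0^Tv_j(x_0))(u_j(x_0)c_0)$.*

*Proof.* Direct expansion gives
$$\Pi H=CV\xi+\eta W^TB-\eta K_H\xi+(CV-\eta K_H)K_H^{-1}(W^TB-K_H\xi).$$
The first three terms sum to $\operatorname{Res}[(H-LHR)/(s-x)]=H-\mathcal EH$. The last term is $\beta^HK_H^{-1}\alpha^H$. By (9), $\mathcal EF$, $\alpha^F$ and $\beta^F$ vanish, which proves (10).

In the special case, $K_H=K_F+\varepsilon(s-x_0)u(x_0)c_0b_0^Tv(x_0)$. The remaining claims follow from the matrix determinant lemma and the Sherman–Morrison formula. ∎

### 3.2. Projections of Order $r$

Let $q=r$ and $F=G$. By (10), the derivative of $\Pi$ at $G$ is
$$\mathcal DN=N-\mathcal EN=\operatorname{Res}[Nv]\,\xi+\eta\,\alpha^N.\tag{12}$$
The matrix $\alpha^N$ is proper, has at most simple poles at the $\lambda_j$, and the rows of its residue at $\lambda_j$ are multiples of $b_j^T$. Hence $\mathcal DN\in\mathscr T_{\mathbb C}$. By (9), $\mathcal E$ vanishes on the functions (3). Thus $\mathcal D$ is an idempotent with range $\mathscr T_{\mathbb C}$.

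The next proposition shows that exactness forces one side of the projection to be rational.

**Proposition 3.2.** *Fix the poles and directions in (2). Suppose that the gains admitting an exact projection of order $r$ do not all lie in the zero set of a nonzero polynomial. Then, possibly after transposing the problem, one of these projections satisfies*
$$R(s,x)=\Phi(x)\Psi(s),\qquad \Phi=\Psi^{-1},\qquad v_j(x)=\frac{\Phi(x)g_j}{x-\lambda_j}.\tag{13}$$
*Here $\Psi$ is an $m\times m$ rational matrix with poles among the $\lambda_j$, and the vectors $g_j$ are constant. Moreover,*
$$\Lambda=\operatorname{span}\{v_jy^T,\ \Phi zu_j:\ 1\le j\le r,\ y\in\mathbb C^p,\ z\in\mathbb C^m\}.\tag{14}$$

*Proof. Step 1: two consequences of exactness.* Let $N\in\mathscr H$ satisfy $\mathcal DN=0$. For $\Delta\in\mathscr T$ and $\varepsilon$ near zero, the model $\Pi(G+\Delta+\varepsilon N)$ exists and varies smoothly in the manifold of order-$r$ models. At the origin, its derivative in $\Delta$ is the identity and its derivative in $\varepsilon$ is zero. The implicit function theorem gives $\Delta(\varepsilon)=O(\varepsilon^2)$ with
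$$\Pi(G+\Delta(\varepsilon)+\varepsilon N)=G.$$

Exactness implies $\Delta(\varepsilon)+\varepsilon N\perp\mathscr T$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $N\perp\mathscr T$. It follows that $\Delta(\varepsilon)=0$. Both $\ker\mathcal D$ and $\mathscr T^\perp$ are complements of $\mathscr T$, so
$$\ker\mathcal D=\mathscr T^\perp.\tag{15}$$
Since $\Pi(G+\varepsilon N)=G$, the coefficient of $\varepsilon^2$ in (10) vanishes:
$$\sum_{j=1}^r\frac{\beta_j^N(s)\,\alpha_j^N(s)}{t_j(s-\lambda_j)}=0\qquad(N\in\mathscr T^\perp).\tag{16}$$
Here $\beta_j^N$ are the columns of $\beta^N$, and $\alpha_j^N$ are the rows of $\alpha^N$. By polarization, (16) also holds on the complexification of $\mathscr T^\perp$.

*Step 2: only finitely many projections can occur.* By (15), $\mathcal E$ is the orthogonal projector onto $\mathscr T^\perp$. It is therefore the same for all gains and all exact projections. For a constant matrix $X$,
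$$\mathcal E\Big(\frac{X}{s-x}\Big)=\frac{L(s,x)XR(s,x)}{s-x}.$$
Hence all products $L_{ab}R_{cd}$ of entries are prescribed.

Put $d(s)=\prod_j(s-\lambda_j)$. Regard $dL_{11}$ and $dR_{11}$ as polynomials in $s$ over the field of meromorphic functions of $x\in\mathbb C_-$. Their product is prescribed, and each equals $d(x)$ at $s=x$. Unique factorization leaves finitely many choices. Each choice determines $L$ and $R$, whose residues at $s=\lambda_j$ determine the normalized pair $(v,u)$.

Consequently, one pair is exact for a set of gains on which no nonzero polynomial vanishes identically. For this pair, every term of (16) vanishes separately. In particular, $\beta_1^N=0$ or $\alpha_1^N=0$ for each $N\in\ker\mathcal D$. A vector space is not the union of two proper subspaces, so one alternative holds throughout. After transposition if necessary, $\alpha_1^N=0$ on $\ker\mathcal D$.

*Step 3: factorization.* We now have $\alpha_1^N=\alpha_1^{\mathcal DN}$ for every $N$. Insert (12) on the right. By (9), $\xi(x)R(s,x)$ and $\alpha^N(x)R(s,x)$ are analytic in $x\in\mathbb C_-$. By (7), $u_1\eta_j$ is analytic for $j\ne1$, while $u_1\eta_1$ has residue one at $\lambda_1$. Therefore
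$$\alpha_1^N(s)=\big[\alpha_1^N(x)R(s,x)\big]_{x=\lambda_1}.$$
The right side is a constant linear combination of $b_1^T\partial_xR(s,\lambda_1)$ and the rows of $R(s,\lambda_1)$. Since $b_1^TR(s,\lambda_1)=0$, these functions of $s$ span a space of dimension at most $m$. Choose an $m\times m$ matrix $\Psi(s)$ whose rows span it.

For $N=X/(s-x)$ we have $\alpha_1^N(s)=u_1(x)XR(s,x)$. Outside the isolated zeros of $u_1$, the row $u_1(x)X$ is arbitrary, so $R(s,x)=\Phi(x)\Psi(s)$ for some matrix $\Phi(x)$. Setting $s=x$ gives $\Phi=\Psi^{-1}$. Taking residues at $s=\lambda_j$ gives the last formula in (13).

Finally, (12) becomes
$$\mathcal DN=\operatorname{Res}[Nv]\,\xi+\eta\operatorname{Res}[uN\Phi]\,\Psi.$$
The common kernel of the $r(m+p)$ entries of these two residues thus lies in $\mathscr T^\perp$. Hence $\Lambda$ is contained in the span (14). Its dimension is $r(m+p)$, so equality holds. ∎

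**Theorem 3.3.** *Let the weights be nontrivial. Fix any poles and directions such that $\Omega_i$ and $\Omega_o$ are finite and invertible at every $\sigma_j$. For all gains outside the zero set of a nonzero polynomial, no linear projection of order $r$ is exact at $G$.*

*Proof.* Otherwise Proposition 3.2 applies. By (14) and (1), $v$ is strictly proper and has all its poles in $\mathbb C_+$. By (8) and (13), $v$ and $\Phi$ have the same poles there. At least one exists, since $v\neq0$.

Let $\sigma$ be any such pole. As $\Psi$ is analytic at $\sigma$, there is $f\ne0$ with $\Psi(\sigma)f=0$. Then $R(\sigma,x)f=0$, which means
$$\frac{f}{\sigma-x}=v(x)\xi(\sigma)f.$$
By (14), for every $y\ne0$ there is a nonzero $\Delta\in\mathscr T_{\mathbb C}$ with
$$\{\Omega_i\Delta^\sim\Omega_o\}_+=\frac{fy^T}{\sigma-x}.$$
The poles of $\Delta^\sim$ are among the $\sigma_j$, where the weights cannot cancel them. Thus $\sigma$ is one of the $\sigma_j$, and
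$$\Delta^\sim(x)=\frac{a\,y^T\Omega_o(\sigma)^{-1}}{\sigma-x},\qquad a=\Omega_i(\sigma)^{-1}f.$$
Since $y$ is arbitrary, $(\Omega_ia)\otimes\Omega_o$ has no poles in $\mathbb C_+$.

Put $h=a^*\Omega_ia$, which is positive almost everywhere on the imaginary axis. The proper matrix $h\Omega_o$ is Hermitian on that axis and has no poles in the closed right half-plane. By reflection it has no poles at all, so it is constant. Replacing $(\Omega_i,\Omega_o)$ by $(\Omega_i/h,h\Omega_o)$ leaves (1) unchanged. We may therefore assume that $\Omega_o$ is constant and invertible, and that $\Omega_ia$ has no poles in $\mathbb C_+$.

The weights are nontrivial, so the same reflection argument shows that $\Omega_i$ has a pole $\mu\in\mathbb C_+$. Let its order be $k$ and its leading coefficient be $M$. Then $Ma=0$, so $M$ is singular. Every $\varphi\in\Lambda$ has a pole of order at most $k$ at $\mu$, and the columns of its coefficient of $(x-\mu)^{-k}$ lie in $\operatorname{Ran}M$. The order $k$ is attained for $\Delta^\sim=zc_1^T/(x-\sigma_1)$ with $Mz\neq0$.

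The point $\mu$ is not one of the $\sigma_j$. Hence $v$ and $\Phi$ are analytic there, and $\Phi(\mu)$ is invertible. By (14), $u$ is rational and some $u_j$ has a pole of order exactly $k$ at $\mu$. Since $\Phi zu_j\in\Lambda$, we get $\Phi(\mu)z\in\operatorname{Ran}M$ for every $z$. This contradicts the singularity of $M$. ∎

**Remark 1.** For trivial weights, order $r$ is exact; this is the classical case $n_i=n_o=0$ of Theorem 4.1 below. Theorem 3.3 is thus a converse to the observation of Zulfiqar et al. (2021a) that inner and co-inner weights cause no deviation.

### 3.3. Projections of Order Greater than $r$

For $q>r$, systems with $q+1$ poles already impose strong restrictions, and no assumption on the gains is needed.

**Proposition 3.4.** *Suppose that a linear projection of order $q>r$ is exact at $G$. Then there are stable proper rational matrices $R_0$ and $L_0$, of sizes $m\times m$ and $p\times p$, such that:*

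1. *Each determinant is not identically zero and has at most $q$ zeros in $\mathbb C_+$, counted with multiplicity.*
2. *For every $\varphi\in\Lambda$, the product $R_0\varphi L_0$ is rational and has no poles in $\mathbb C_+$.*

*Proof.* Add distinct negative nodes $\lambda_{r+1},\dots,\lambda_q$ and real directions $b_j,c_j$ so that the $q$ rows $b_j^Tv(\lambda_j)$ and the $q$ columns $u(\lambda_j)c_j$ are independent. This can be done one node at a time. Indeed, if a vector $\zeta\ne0$ is annihilated by the rows chosen so far, then $v(x)\zeta$ has only isolated zeros. The same argument applies to $u$.

Normalize as in (7). Choose a further point $x_0<0$ with $v_q(x_0)\ne0$ and $u_q(x_0)\ne0$, and set
$$R_0(s)=R(s,x_0),\qquad L_0(s)=L(s,x_0).$$
Both matrices are stable, have McMillan degree at most $q$, and equal $I$ at $x_0$. This proves assertion 1.

Take real $b_0,c_0$ with $\kappa_q\ne0$; such pairs are dense. For an order-$r$ model $G'$ near $G$ and small nonzero real numbers $\tau_j$, consider
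$$H=G'+\varepsilon\sum_{j=r+1}^q\frac{c_jb_j^T}{\tau_j(s-\lambda_j)}+\varepsilon\frac{c_0b_0^T}{s-x_0}.$$
Apply (11), with the last term as $N$, and write the result as $H-\Pi H=\varepsilon E$. The quantities $L$, $R$ and $\kappa_j$ depend smoothly on $G'$, and do not depend on $\varepsilon$ or $\tau$. The terms of $g$ with $j\le r$ are $O(\varepsilon)$, and the others equal $\tau_j\kappa_j(s-x_0)/(s-\lambda_j)$.

For small parameters, $|g|<1/2$ on the closed right half-plane and at infinity. Thus $\Pi H$ exists for $\varepsilon\ne0$. Moreover, $E$ extends smoothly, as an $\mathcal H_2$-valued function, to a neighborhood of $(G',\varepsilon,\tau)=(G,0,0)$.

Fix $\tau$. At $\varepsilon=0$ we have $H-\varepsilon E=G'$. The implicit function theorem therefore gives $G'(\varepsilon)\to G$ such that
$$\Pi H-G=H-\varepsilon E-G\perp\mathscr T.$$
By Lemma 2.1, $G$ is a best approximation of $\Pi H$ for small $\varepsilon\neq0$. Exactness gives $H-G\perp\mathscr T$, and hence $E\perp\mathscr T$.

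Let $\varepsilon\to0$, and then let $\tau_j\to0$ for $r<j<q$. Expand the resulting identity in powers of $\tau_q$. For $\varphi\in\Lambda$ and
$$f(x)=\frac{b_0^TR_0(x)\varphi(x)L_0(x)c_0}{x-x_0},$$
we obtain
$$\operatorname{Res}\Big[f(x)\Big(\frac{x-x_0}{x-\lambda_q}\Big)^k\Big]=0\qquad(k\ge0).$$
Since $x_0\ne\lambda_q$, it follows that $\operatorname{Res}[f/(x-\lambda_q)^k]=0$ for all $k\ge1$.

Write $f=f_-+f_0$, where $f_-$ is the sum of the principal parts in $\mathbb C_-$ and $f_0$ is analytic there. The function $f_-/(x-\lambda_q)^k$ has all its poles in $\mathbb C_-$ and is $O(x^{-2})$, so its residues sum to zero. Thus every Taylor coefficient of $f_0$ at $\lambda_q$ vanishes, and $f=f_-$. Varying $b_0$ and $c_0$ proves assertion 2. ∎

It remains to count zeros. The weights are in *general position* if the following conditions hold:

- $\Omega_i$ has $n_i$ distinct poles in $\mathbb C_+$, and $\Omega_o$ has $n_o$.
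- These poles are simple and have rank-one residues.
- Each of the two matrices is finite and invertible at the poles of the other.

Define
$$k_*=\max\left\{\left\lceil\frac{pn_i+n_o}{p+1}\right\rceil,\ \left\lceil\frac{n_i+mn_o}{m+1}\right\rceil\right\}.$$

**Theorem 3.5.** *For weights in general position and generic $G$, we have $q_{\min}(G)\ge r+k_*$.*

*Proof.* We may assume $n_i+n_o\ge1$. Generically, both $\Omega_i$ and $\Omega_o$ are finite and invertible at the $\sigma_j$. Also, $Mb_1\ne0$ for each residue $M$ of $\Omega_i$ in $\mathbb C_+$, and $c_1^TM\ne0$ for each such residue of $\Omega_o$.

Theorem 3.3 excludes $q=r$. For $q>r$, Proposition 3.4 shows that
$$R_0\Omega_i\Delta^\sim\Omega_oL_0\ \text{ has no poles in }\mathbb C_+\quad\text{for all }\Delta\in\mathscr T_{\mathbb C}.\tag{17}$$
At a given point, let $n_R$ and $n_L$ be the orders of vanishing of $\det R_0$ and $\det L_0$.

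At a pole $\mu$ of $\Omega_i$ with residue $M$, use $\Delta^\sim=b_1y^T/(x-\sigma_1)$. Then
$$R_0(\mu)Mb_1\,y^T\Omega_o(\mu)L_0(\mu)=0\quad\text{for all }y.$$
Either $R_0(\mu)$ is singular or $L_0(\mu)=0$. Hence $n_R\ge1$ or $n_L\ge p$. Dually, at a pole of $\Omega_o$, we have $n_L\ge1$ or $n_R\ge m$.

At $\sigma_j$, suppose that $n_R=0$. The first family in (3) forces $\Omega_oL_0$ to vanish there. The third forces $c_j^T\Omega_oL_0$ to vanish to second order. Thus $n_L\ge p+1$. Dually, $n_L=0$ forces $n_R\ge m+1$. In the remaining case, both orders are at least one.

These alternatives give the following lower bounds.

| Point | Number of points | $pn_R+n_L$ | $n_R+mn_L$ |
|---|---|---|---|
| Pole of $\Omega_i$ | $n_i$ | $p$ | $1$ |
| Pole of $\Omega_o$ | $n_o$ | $1$ | $m$ |
| $\sigma_j$ | $r$ | $p+1$ | $m+1$ |

Each determinant has at most $q$ zeros in $\mathbb C_+$. Summation gives
$$(p+1)(q-r)\ge pn_i+n_o,\qquad (m+1)(q-r)\ge n_i+mn_o.\qquad∎$$

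**Remark 2.** If $m=p=1$, general position is unnecessary. Let $\Omega_i\Omega_o$ have $k$ poles in $\mathbb C_+$, counted with multiplicity. Choose $\Delta^\sim$ with double poles at all the $\sigma_j$ and no zeros at those $k$ poles. Then (17) and Theorem 3.3 give $q_{\min}(G)\ge r+\lceil k/2\rceil$ for generic $G$.

## 4. Exact Projections for $\mathcal H_2$-optimal MOR

This section constructs exact projections, attains the lower bound, and extends the analysis to other norms.

### 4.1. An Enlarged Fixed-point Iteration

Breiten et al. (2015) and Zulfiqar et al. (2021a) show that the deviation disappears if the cross-terms happen to lie in the $r$-dimensional projection spaces. Adjoining the cross-terms enforces the corresponding property in larger spaces.

**Theorem 4.1.** *Suppose that*
$$\operatorname{Ran}V\supset\operatorname{Ran}[P_{12}\ \ P_{13}],\qquad \operatorname{Ran}W\supset\operatorname{Ran}[Q_{12}\ \ Q_{14}],\tag{18}$$
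*and that $\Pi H$ exists. Then the three matrices in (4) are the same for $H$ and $\Pi H$. Consequently, for all weights of Section 2.1 and every $G$ of the form (2),*
$$q_{\min}(G)\le r+\max\{n_i,n_o\}.$$

*Proof.* Normalize $W^TV=I$, and write $P_{1b}=VX_b$ for $b=2,3$. Multiply the equations
$$AP_{13}+P_{13}A_i^T+B(C_iP_{33}+D_iB_i^T)=0,$$
$$AP_{12}+P_{12}\tilde A^T+BC_iP_{23}^T+P_{13}C_i^T\tilde B^T+BD_iD_i^T\tilde B^T=0$$
by $W^T$. Uniqueness for stable Sylvester equations shows that $X_2$ and $X_3$ are the corresponding gramian blocks for $\Pi H$. Dually, $Q_{1a}=WY_a$ for $a=2,4$, where $Y_a$ are the blocks for $\Pi H$. The products
$$CP_{1b},\qquad Q_{1a}^TB,\qquad Q_{1a}^TP_{1b}\qquad(a\in\{2,4\},\ b\in\{2,3\})$$
are therefore unchanged by the projection.

The matrices in (4) depend on $H$ only through these products. Indeed, $P_{22},P_{23},P_{33},Q_{22},Q_{24},Q_{44}$ do not involve $H$. The blocks $P_{34}$ and $P_{24}$ solve
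$$A_iP_{34}+P_{34}A_o^T+(CP_{13}-\tilde CP_{23})^TB_o^T=0,$$
$$\tilde AP_{24}+P_{24}A_o^T+\tilde BC_iP_{34}+(CP_{12}-\tilde CP_{22})^TB_o^T=0,$$
and $Q_{34},Q_{23}$ solve the dual equations.

For the last claim, take a basis of the columns in (6), do the same on the dual side, and extend both to size $r+\max\{n_i,n_o\}$. Condition 1 of Definition 2.2 holds because, for $H=G$, both $P_{12}=P_{22}$ and $-Q_{12}=Q_{22}$ are positive definite. ∎

**Algorithm 1 (enlarged projection).** Given $H$, the weights and a stable initial ROM $G$, repeat the following steps.

1. Compute $P_{12},P_{13},Q_{12},Q_{14}$.
2. Form $V$ and $W$ with $r+\max\{n_i,n_o\}$ columns satisfying (18), and compute $\Pi H$.
3. Replace $G$ by a stable stationary point of order $r$ of the weighted problem for $\Pi H$.

By Theorem 4.1, every fixed point at which $\Pi H$ exists satisfies (4) for the original system.

### 4.2. The Smallest Order

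When $n_i>n_o$, the space $\operatorname{Ran}W$ has unused dimensions. One right interpolation direction can then be exchanged for $p$ left directions.

**Theorem 4.2.** *Let the weights be in general position with $n_i\ge n_o$, and let $G$ be generic. Put $\ell=\lfloor(n_i-n_o)/(p+1)\rfloor$. If $\ell$ is even or $\Omega_i$ has a real pole, then*
$$q_{\min}(G)=r+\left\lceil\frac{pn_i+n_o}{p+1}\right\rceil .$$
*Otherwise, $q_{\min}(G)$ equals this number or exceeds it by one. For $n_o\ge n_i$, interchange the weights and replace $p$ by $m$.*

*Proof.* Here $k_*=\lceil(pn_i+n_o)/(p+1)\rceil=n_i-\ell$, so Theorem 3.5 gives the lower bound.

Choose a self-conjugate set $S$ of $\ell'$ poles of $\Omega_i$ in $\mathbb C_+$. We can take $\ell'=\ell$ under the stated condition, and $\ell'=\ell-1$ otherwise. At each pole $\mu\in\mathbb C_+$ of $\Omega_i$, let $f_\mu$ span the column space of the residue. At each pole $\nu\in\mathbb C_+$ of $\Omega_o$, let $g_\nu^T$ span the row space of the residue. Give $v$ the columns
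$$\frac{\Omega_i(\sigma_j)b_j}{\sigma_j-x},\qquad \frac{f_\mu}{\mu-x}\quad(\mu\notin S),$$
and give $u$ the rows
$$\frac{c_j^T\Omega_o(\sigma_j)}{\sigma_j-x},\qquad \frac{g_\nu^T}{\nu-x},\qquad \frac{I_p}{\mu-x}\quad(\mu\in S).$$
There are $q=r+n_i-\ell'$ columns and $r+n_o+p\ell'\le q$ rows. Pass to real bases, and add independent rows until there are $q$.

Suppose that $\Pi H$ exists, and put $E=H-\Pi H$. Tangential interpolation gives $E(\mu)f_\mu=0$ for every $\mu$ and $g_\nu^TE(\nu)=0$ for every $\nu$. Hence $X=\Omega_oE\Omega_i$ is analytic in $\mathbb C_+$. Interpolation at $\sigma_j$ and the product rule give
$$X(\sigma_j)b_j=0,\qquad c_j^TX(\sigma_j)=0,\qquad c_j^TX'(\sigma_j)b_j=0.$$
For each $\Delta$ in (3), the function $\operatorname{tr}(\Delta^\sim X)$ is therefore analytic in $\mathbb C_+$ and $O(s^{-2})$. Its integral over the imaginary axis vanishes. Thus $H-\Pi H\perp\mathscr T$, which implies condition 2 of Definition 2.2.

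Condition 1 holds if $\det[b_k^T\Omega_i(\sigma_j)b_j/(\sigma_j-\lambda_k)]$ and its dual are nonzero. This determinant is a rational function of the data. When all $b_j$ equal one real vector $b\ne0$, it is a Cauchy determinant times $\prod_jb^T\Omega_i(\sigma_j)b$. It is therefore nonzero generically, and so is its dual. ∎

### 4.3. Connection with Other Weighted Norms

The frequency-limited norm integrates the squared error over a bounded band $[-\omega_1,\omega_1]$. The time-limited norm integrates its squared impulse response over $[0,T]$. In both cases the first identity in (1) holds, with
$$\varphi_\Delta(x)=\frac1{2\pi}\int_{-\omega_1}^{\omega_1}\frac{\Delta^\sim(\mathrm i\omega)}{\mathrm i\omega-x}\,d\omega\qquad\text{or}\qquad\varphi_\Delta(x)=\int_0^Te^{xt}\delta(t)^T\,dt,$$
where $\delta$ is the impulse response of $\Delta$. Definition 2.2 applies without change.

**Theorem 4.3.** *For the frequency-limited and time-limited norms, no linear projection of order $q>r$ is exact at any $G$ of the form (2). For generic $G$, none of order $r$ is exact either.*

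*Proof.* Propositions 3.2 and 3.4 use only three properties of the inner product: its norm is bounded by a multiple of the $\mathcal H_2$ norm, it has the residue representation (1) with $\varphi_\Delta$ analytic in $\mathbb C_-$, and Lemma 2.1 holds.

For the frequency-limited norm, the proof of Lemma 2.1 applies with convergence almost everywhere on the band. For the time-limited norm, normalize $d_\varepsilon$ alone. The operator $d_\varepsilon(d/dt)$ annihilates the impulse response of $G_\varepsilon$. Passing to the limit in distributions on $(0,T)$ shows that the poles converge. Independence of the limiting exponentials then gives convergence of the residues, and the rest of the proof is unchanged.

Either proposition would now produce a nonzero rational element of $\Lambda$. There is no such element. In the frequency-limited case, $\varphi_\Delta$ continues analytically to the connected complement of the band and has a nonzero jump across it if $\Delta\neq0$. In the time-limited case, $\varphi_\Delta$ is entire and tends to zero as $x\to-\infty$, so it is rational only if it vanishes. ∎

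These results do not extend to every modification of the $\mathcal H_2$ norm.

**Proposition 4.4.** *Let $m=p=1$, and let the squared norm of an impulse response $h$ be $\int_0^\infty|h(t)|^2(1+t)^{-1}dt$. Every $G$ of the form (2) has an exact linear projection of order $r$.*

*Proof.* The tangent vector with impulse response $(1+t)e^{\lambda_jt}$ gives $1/(\sigma_j-x)\in\Lambda$. Let $\mathscr U$ be the span of these functions, and let $\Lambda_0$ consist of the elements of $\Lambda$ that vanish at every $\lambda_j$. Values and first derivatives at the $\lambda_j$ are coordinates on $\Lambda$, because the inner product is nondegenerate on $\mathscr T_{\mathbb C}$. Hence $\dim\Lambda_0=r$ and $\Lambda=\mathscr U\oplus\Lambda_0$.

Put $d=\prod_j(x-\lambda_j)$ and $e=\prod_j(\sigma_j-x)$. Let $u$ and $v$ be real bases of $\mathscr U$ and $(e/d)\Lambda_0$. Both spaces interpolate uniquely at the $\lambda_j$, so condition 1 holds.

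Suppose that $\Pi H=G$. Interpolation gives $\operatorname{Res}[\varphi(H-G)]=0$ for $\varphi\in\mathscr U$. The null vectors of $K_H(\lambda_j)$ give a basis $v^{(j)}$ of $(e/d)\Lambda_0$ with
$$\operatorname{Res}[(\lambda_j-x)\psi Hv^{(j)}]=0\qquad(\psi\in\mathscr U).$$
Taking $\psi=d/((x-\lambda_j)e)$ shows that $\operatorname{Res}[\varphi H]=0$ on $\Lambda_0$. Also $\operatorname{Res}[\varphi G]=0$ there. Thus $G$ is stationary for $H$. ∎

### 4.4. Computational Aspects

Algorithm 1 uses the same large Sylvester equations as FWHMOR, and $P_{13}$ and $Q_{14}$ are computed only once. The additional work consists of a wider projection and an optimization whose size is independent of the order of $H$. We do not prove that the iteration converges or that every intermediate model is stable. For weights in general position, the extra width cannot be avoided within the linear class, since $k_*\ge\max\{n_i,n_o\}/2$ regardless of $r$.

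## 5. Illustrative Examples

The following calculations are exact.

### 5.1. A First-order Weight

Let $W_i=1/(s+1)$, $W_o=1$ and $G=t/(s+2)$. FWHMOR corresponds to
$$v(x)=\frac{4-x}{6(1-x)(2-x)},\qquad u(x)=\frac1{2-x}.$$
Put $E=H-G$. Provided that $W^TV\neq0$, partial fractions show that $G$ is a fixed point precisely when
$$E(2)=0,\qquad 9E(1)+8E'(2)=0.$$
The optimality conditions are instead
$$3E(1)-2E(2)=0,\qquad 9E(1)-8E(2)+6E'(2)=0.$$
For
$$H=\frac{63}{s+1}+\frac{250}{s+3},\qquad G=\frac{284}{s+2},$$
we have $E(1)=-2/3$, $E(2)=0$ and $E'(2)=3/4$. Thus $G$ is a fixed point but is not stationary. By Theorem 3.3, for all but finitely many $t$, every other linear projection of order one also fails to be exact. The enlarged projection has order two and preserves $H(1)$, $H(2)$ and $H'(2)$.

### 5.2. Weights of Higher Order

Table 2 evaluates Theorem 4.2 for weights in general position and generic $G$. The number $\ell$ is even in each row.

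**Table 2.** Smallest exact order

| $m$ | $p$ | $n_i$ | $n_o$ | $q_{\min}$ |
|---|---|---|---|---|
| 1 | 1 | 8 | 0 | $r+4$ |
| 3 | 3 | 8 | 0 | $r+6$ |
| 3 | 3 | 8 | 8 | $r+8$ |
| 2 | 3 | 12 | 4 | $r+10$ |

The three scalar experiments of Zulfiqar et al. (2021a) use pairs of band-pass weights with $n_i=n_o=2$, $4$ and $4$. Remark 2 and Theorem 4.1 show that, for generic ROMs, the smallest exact orders for these weights are $r+2$, $r+4$ and $r+4$.

## 6. Conclusion

For nontrivial, nonsingular rational weights and generic ROMs, no linear projection of order $r$ enforces the frequency-weighted optimality conditions for all systems. Adjoining the cross-terms $P_{13}$ and $Q_{14}$ gives an exact intermediate projection. For weights in general position, this enlargement is minimal when their orders agree. When the orders differ, exchanging directions between the two sides attains the minimum, up to one dimension in the stated parity case. For the frequency-limited and time-limited norms, no finite linear enlargement is exact. Convergence of the enlarged iteration remains open.
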